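# What Latent Dirichlet Allocation Identifies: Implicit Criterion and Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topic modeling, many factorizations usually fit a corpus equally well. Geometric methods choose among them by an explicit criterion, such as the minimal determinant of the topic correlation matrix. Latent Dirichlet allocation (LDA) leaves the choice to its priors, and the existing analyses of that choice hold the vocabulary fixed. This paper studies the LDA posterior when the vocabulary size $V$ can grow with the number of documents $D$ and the topics are arbitrarily correlated. We show that the posterior optimizes an explicit determinant criterion. With flat priors it minimizes the determinant of the topic correlation matrix when $V>D$ and maximizes it when $V<D$. For sufficiently scattered topics and mixed documents, LDA is therefore consistent without anchor words if $\lim V/D>1$, and inconsistent if $\lim V/D<1$. With sparse priors the leading criterion counts zeros, and consistency can hold without the scattering condition. When $V$ and $D$ are proportional, the document length may grow arbitrarily slowly.

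## 1 Introduction

Given a text corpus, the most common way to mine its topics is to fit LDA [1, 2]. The likelihood of this model depends on the word-topic matrix $C$ and the topic-document matrix $W$ only through $CW$. Whenever $CA$ and $A^{-1}W$ are also column-stochastic, the likelihood cannot tell the topics $C$ from their mixtures $CA$. It is natural to ask which of these factorizations LDA returns.

A separate line of work removes the ambiguity by design. Arora *et al.* [3] assumed that every topic has an anchor word. Huang, Fu and Sidiropoulos [4] observed that posterior inference had been developed without regard to identifiability, and proposed to minimize the determinant of the topic correlation matrix instead. Their criterion identifies arbitrarily correlated topics if the rows of $C$ are *sufficiently scattered*. It selects the largest feasible topic simplex. Volume minimization [5, 6, 7] selects the smallest one, and succeeds if the columns of $W$ are sufficiently scattered.

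For LDA itself, topic recovery has been established for a fixed vocabulary, with weights drawn from a law that fills the simplex [8, 9, 10, 11]. The bounds in [12] allow a large vocabulary, but concern the fitted word distributions. The closest works are those of Jang and Hero [13] and Chen *et al.* [14]. They showed that integrating out the weights favors topic simplices of *small* volume, and [14] proved consistency of the resulting estimator for fixed $V$ and sufficiently scattered documents. On that evidence, LDA does the opposite of the criterion in [4].

However, vocabularies are not small. The two corpora in [4] have $(V,D)=(36771,\,9394)$ and $(18933,\,8293)$ before stop words are removed. We show that the conclusion reverses once $V$ exceeds $D$.

**Contributions.** We prove three results on the exact LDA posterior. None of them assumes that the priors are correctly specified.

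First, we derive the criterion that the posterior optimizes over equivalent factorizations (Theorem 1). With flat priors, the posterior weight of a factorization with topic correlation matrix $E$ is $(\det E)^{-(V-D)/2}$, to exponential order.

Second, we obtain a sharp transition at $V=D$ (Theorem 2). For $V>D$, LDA inherits the anchor-free guarantee of [4], and adding documents can destroy this guarantee. Conversely, consistency based on scattered documents survives for $V<D$ and fails for $V>D$, even if the weights really are Dirichlet.

Third, we treat the sparse priors common in practice. They lead to a criterion that counts zeros (Theorem 3), which identifies generic topics whose vocabularies are not nested (Corollary 1).

## 2 Background

Fix the number of topics $F\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^F$. The ground truth consists of deterministic column-stochastic matrices $C_\natural\in\mathbb R^{V\times F}$ and $W_\natural\in\mathbb R^{F\times D}$. We observe a count matrix $X$ with independent columns
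$$X(:,d)\sim\mathrm{Multinomial}\big(n,\;C_\natural W_\natural(:,d)\big).$$
LDA puts independent symmetric Dirichlet priors on the columns of $C$ and $W$, with fixed parameters $\beta>0$ and $\alpha>0$, respectively. We write $\Pr(\cdot\mid X)$ for the posterior of $(C,W)$. The case $\alpha=\beta=1$ gives *flat priors*.

Write $C_\natural(v,:)=p_vc_v^T$, where $c_v\in\Delta$ is the *profile* of word $v$, and let $w_d=W_\natural(:,d)$. Then $\sum_vp_v=F$ and $\sum_vp_vc_v=\mathbf 1$. Set
$$m=V+D,\qquad N=nD,\qquad r=N/m .$$
All limits are taken along a sequence of corpora of the following kind.

**Assumption 1 (large corpora).**

1. $m\to\infty$, $r\to\infty$, $\log r=o(m)$, and $V/m\to\tau\in[0,1]$.
2. $V\min_vp_v$ is bounded away from zero.
3. The empirical distributions of the $c_v$ and of the $w_d$ converge weakly to $\mu$ and $\nu$. The support of $\mu$ contains every $c_v$, the support of $\nu$ contains every $w_d$, and each support spans $\mathbb R^F$.

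The condition $r\to\infty$ says that the number of tokens per parameter diverges. There is no upper bound on word frequencies, and $\nu$ can have any correlation structure of full rank.

Following [4], a set $\Sigma\subseteq\Delta$ is **sufficiently scattered** if every $a$ with $a^Tc\ge0$ for all $c\in\Sigma$ satisfies $\|a\|_2\le\mathbf 1^Ta$, with equality only for nonnegative multiples of coordinate vectors.

**Remark 1.** If $0<\tau<1$, then $r\asymp n$, and $n$ may grow arbitrarily slowly. Almost all entries of $X$ can then be zero, and some words may never be observed.

## 3 The Implicit Criterion of LDA

### 3.1 Problem Formulation

The competing factorizations are $(C_\natural A,\,A^{-1}W_\natural)$, where $A$ ranges over
$$\mathcal A=\{A\text{ invertible}:\ \mathbf 1^TA=\mathbf 1^T,\ A^Tc\ge0\text{ on }\operatorname{supp}\mu,\ A^{-1}w\ge0\text{ on }\operatorname{supp}\nu\}.$$
This set is compact and contains the permutation matrices. Let $\mathcal A^\circ$ be the subset on which all the inequalities are strict. For $\mathcal S\subseteq\mathcal A$, define the following function of $(C,W)$, using entrywise $\ell_1$ norms:
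$$\operatorname{dist}(\mathcal S)=\inf_{A\in\mathcal S}\Big(\|C-C_\natural A\|_1+\tfrac1D\|W-A^{-1}W_\natural\|_1\Big).$$

The posterior **concentrates on** $\mathcal S$ if $\Pr(\operatorname{dist}(\mathcal S)>t\mid X)\to0$ in probability for every $t>0$. LDA is **consistent** if the posterior concentrates on the permutation matrices. It is **inconsistent** if, for some $t>0$,
$$\Pr\big(\min\nolimits_\Pi\|C-C_\natural\Pi\|_1\le t\ \big|\ X\big)\to0\quad\text{in probability},$$
where $\Pi$ ranges over permutation matrices. We write "w.h.p." for "with probability tending to one."

The first observation is that the posterior finds some valid factorization.

**Proposition 1.** *Under Assumption 1, the posterior concentrates on $\mathcal A$ for all $\alpha,\beta>0$.*

All proofs are in the supplementary material. The remaining question is how the posterior chooses within $\mathcal A$.

### 3.2 Determinant Minimization and the Transition at $V=D$

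For $A\in\mathcal A$, define
$$\Phi(A)=(2\tau-1)\log|\det A|+\Psi(A),\tag{1}$$
$$\Psi(A)=\tau(\beta-1)\sum_f\int\log(A^Tc)_f\,d\mu+(1-\tau)(\alpha-1)\sum_f\int\log(A^{-1}w)_f\,d\nu .$$
Terms with a zero coefficient are omitted. Let $\Phi^\circ=\sup_{\mathcal A^\circ}\Phi$, with $\sup\emptyset=-\infty$. The next assumption is void when $\alpha,\beta\ge1$.

**Assumption 2 (diffuseness).** Call a family $(z_i)$ *diffuse* if there are constants $K$ and $\kappa\in(0,1)$ such that
$$\#\{i:|a^Tz_i|\le t\}\le Kt^\kappa m+o(m/\log r)$$
uniformly over unit vectors $a$ and $t>0$. If $\beta<1$, the $c_v$ are diffuse. If $\alpha<1$, the $w_d$ are diffuse.

**Theorem 1.** *Under Assumptions 1 and 2, $\Phi:\mathcal A\to[-\infty,\infty)$ is upper semicontinuous, and the posterior concentrates on*
$$\mathcal S=\{A\in\mathcal A:\Phi(A)\ge\Phi^\circ\}.$$
*If $\Phi^\circ=\max_{\mathcal A}\Phi$, then $\mathcal S$ is the set of maximizers of $\Phi$. In that case, for every $B\in\mathcal A^\circ$, every $\gamma>0$ and all small enough $t>0$, w.h.p.*
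$$\Big|\tfrac1m\log\Pr\big(\operatorname{dist}(\{B\})\le t\mid X\big)-\big(\Phi(B)-\Phi^\circ\big)\Big|\le\gamma .\tag{2}$$

The determinant in (1) is a Jacobian. Under $(C,W)\mapsto(CA,A^{-1}W)$, each word contributes a factor $|\det A|$ and each document a factor $|\det A|^{-1}$. The document factor is the one behind [13, 14], while the word factor is negligible for fixed $V$.

The same map sends $E=WW^T/D$ to $A^{-1}EA^{-T}$. For flat priors the total weight is thus
$$|\det A|^{V-D}\ \propto\ (\det E)^{-(V-D)/2}.$$
When $V>D$, maximizing it is the criterion of [4], restricted to factorizations with nonnegative weights. This leads to our main result.

**Theorem 2.** *Let Assumption 1 hold and let $\alpha=\beta=1$.*

*(a) Suppose that $\operatorname{supp}\mu$ is sufficiently scattered and $\operatorname{supp}\nu$ lies in the relative interior of $\Delta$. Then LDA is consistent if $\lim V/D>1$, and inconsistent if $\lim V/D<1$.*

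*(b) Suppose that $\operatorname{supp}\nu$ is sufficiently scattered and $\operatorname{supp}\mu$ lies in the relative interior of $\Delta$. Then LDA is consistent if $\lim V/D<1$, and inconsistent if $\lim V/D>1$.*

Part (a) needs neither anchor words nor nearly pure documents. Part (b) includes uniform $\nu$, for which the prior on the weights is correct.

**Remark 2.** The Jacobian alone does not prove these results. Its logarithm has order $m$, while the log-likelihood has order $N\gg m$. The dimension is also of order $m$, and the truth can lie on the boundary, so the usual Laplace approximation does not apply. Moreover, a posterior draw can have badly estimated rows and columns, which a change of factorization would make infeasible. The main step of the proof is that all of them can be reset at a total cost of $o(m)$ in log-likelihood. After that, the exact symmetry of the model does the rest.

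Our localization step uses standard bracketing and prior-mass arguments [15, 16]. Comparing posterior masses by mapping bad parameters to better ones is an idea used in [17].

### 3.3 Sparse Priors

If $\beta<1$ and a positive fraction of the entries of $C_\natural$ vanish, the prior acts on the larger scale $m\log r$. Define
$$Z(A)=\tau(1-\beta)\sum_f\mu\{c:(A^Tc)_f=0\}+(1-\tau)(1-\alpha)\sum_f\nu\{w:(A^{-1}w)_f=0\}.$$
Let $Z^+$ be the same expression with negative coefficients replaced by zero.

**Assumption 3 (exact zeros).** We have $c^Tw>0$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$. For every hyperplane $L$ through the origin, the fractions of the $c_v$ and of the $w_d$ in $L$ converge to $\mu(L)$ and $\nu(L)$.

**Theorem 3.** *Under Assumptions 1 and 3, the posterior concentrates on $\{A\in\mathcal A:Z^+(A)\ge\sup_{\mathcal A}Z\}$. If $\alpha,\beta\le1$, this is the set of maximizers of $Z$.*

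That Dirichlet exponents can select among equivalent parameters is known for overfitted mixtures of fixed dimension [18]. Here the selection yields identifiability.

Call $\mu$ *generic* if, on the relative interior of each face of $\Delta$, it is absolutely continuous with respect to Lebesgue measure on that face. Atoms at vertices are allowed. Call $\mu$ *unnested* if $\mu\{c:c(f)=0,\ c(g)>0\}>0$ for all $f\ne g$.

**Corollary 1.** *Let Assumptions 1 and 3 hold with $\tau>0$. Suppose that $\mu$ is generic and unnested, that the $w_d$ are diffuse, and that $\operatorname{supp}\nu$ lies in the relative interior of $\Delta$. Then, for every $\alpha>0$, LDA is consistent if $\beta<1$ and inconsistent if $\beta>1$.*

## 4 An Illustrative Example

Take $F=3$ and $p_v=3/V$. Space the profiles evenly on the segment $\{(t,1-t,0):\tfrac14\le t\le\tfrac34\}$ and its two cyclic shifts. Every word is shared by two topics, so no word is close to being an anchor.

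The cone dual to the profiles is generated by the coordinate vectors and the shifts of $(-1,3,3)/5$. The latter have coordinate sum $1$ and squared norm $19/25$, so $\operatorname{supp}\mu$ is sufficiently scattered. The measure $\mu$ is also generic and unnested.

Draw the $w_d$ independently from any bounded density with compact support inside $\Delta$. Let $V/D$ have a finite positive limit, and let $n\to\infty$ with $n\le V$. By the Vapnik–Chervonenkis inequality, almost surely Assumptions 1 and 3 hold and the $w_d$ are diffuse. Theorem 2 and Corollary 1 then give the following.

| Prior | $\lim V/D<1$ | $\lim V/D>1$ |
|---|---|---|
| $\beta<1$, any $\alpha$ | consistent | consistent |
| $\alpha=\beta=1$ | inconsistent | consistent |
| $\beta>1$, any $\alpha$ | inconsistent | inconsistent |

If $[\tfrac14,\tfrac34]$ is replaced by $[\tfrac25,\tfrac35]$, the vector $(-2,3,3)/4$ violates the scattering condition, but the first row of the table remains valid.

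## 5 Conclusion

We identified the criterion by which the LDA posterior chooses among equivalent topic models. Under flat priors, anchor-free determinant minimization and volume minimization are two phases of one Bayesian procedure, separated by $V=D$. Sparse priors replace the determinant, to leading order, by a count of zeros.

The results concern the exact posterior with $F$ fixed and known. They do not bound the mixing time of a sampler or cover variational approximations. Consistency under flat priors when $V/D\to1$ remains open.

---

# Supplementary Material

Throughout, $m$ is large and $\|\cdot\|$ is the largest absolute entry. The letter $K$ denotes constants that do not depend on $m$ or $X$ and may change from line to line. All $o(\cdot)$ bounds are deterministic.

By Assumption 1,
$$\sum_vp_vc_vc_v^T\succeq I/K,\qquad \frac1D\sum_dw_dw_d^T\succeq I/K,\qquad \|C_\natural a\|_1\ge\|a\|/K.\tag{3}$$
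The third bound follows from the first because $|c_v^Ta|\le\|a\|$.

For $A\in\mathcal A$, the columns of $C_\natural A$ and $A^{-1}W_\natural$ are probability vectors. Hence (3) bounds $A$ and $A^{-1}$, and $\mathcal A$ is compact. By (3) again, concentration on a closed subset of $\mathcal A$ that contains no permutation matrix implies inconsistency.

## A Proof of Proposition 1

We first relax the constraint $C^T\mathbf 1=\mathbf 1$, so that words can be modified separately. For $x=(x_v)\in(\mathbb R_+^F)^V$ and $y=(y_d)\in\Delta^D$, put
$$s=\sum_vp_vx_v,\qquad u_{vd}=x_v^Ty_d,\qquad u^\natural_{vd}=c_v^Tw_d,\qquad \pi(x,y)=\prod_{v,f}x_{vf}^{\beta-1}\prod_{d,f}y_{df}^{\alpha-1}.$$
For a set $R$ of pairs $(v,d)$ and any array $u\ge0$, let
$$\ell_R(u)=\sum_{(v,d)\in R}\Big[X_{vd}\log\frac{u_{vd}}{u_{vd}^\natural}-np_v(u_{vd}-u^\natural_{vd})\Big],$$
where the logarithmic term is zero if $X_{vd}=0$. We drop $R$ when it contains all pairs.

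Let $\Lambda$ be the measure $e^{\ell}\pi\,dx\,dy$, and write $\pi(\cdot)$ also for the measure $\pi\,dx\,dy$. Let $\Omega_t=\{(x,y):\|s-\mathbf 1\|\le t\}$ and $\zeta=1/\log r$. Define the normalization $\mathcal N(x,y)=(C,W)$ by
$$C(v,f)=p_vx_{vf}/s_f,\qquad W(f,d)=s_fy_{df}/(s^Ty_d).$$

**Lemma 1.** *There is $\lambda=\lambda_m(X)>0$ such that, uniformly over Borel sets $\mathcal G$ and $t\in\{1/r,\zeta\}$,*
$$\Lambda(\Omega_t\cap\mathcal N^{-1}\mathcal G)=\lambda\,e^{o(m)}\Pr(\mathcal G\mid X).$$

*Proof.* In the variables $(s,C)$, the measure $\prod x_{vf}^{\beta-1}dx$ is a constant times $\prod_fs_f^{\beta V-1}ds$ times the prior of $C$. For fixed $s$, the map $y_d\mapsto W(:,d)$ is a bijection of $\Delta$. It has Jacobian $1+O(t)$ and multiplies each coordinate by $1+O(t)$. So $\pi\,dx\,dy$ is a constant times $e^{O(mt)}ds$ times the LDA prior.

Next, $\ell$ equals the log-likelihood ratio of $(C,W)$ to the truth, minus
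$$n\sum_d\big(s^Ty_d-1-\log s^Ty_d\big).$$
This quantity is nonnegative, and is at most $N/r^2=o(m)$ on $\Omega_{1/r}$. Integrating over $s$ proves the claim, since $r^{-F}=e^{-o(m)}$. ∎

**Lemma 2.** *Let $H^2(u)=\frac1D\sum_{v,d}p_v\big(\sqrt{u_{vd}}-\sqrt{u^\natural_{vd}}\big)^2$. For deterministic $R$ and $u\ge0$,*
$$\mathbb Ee^{\ell_R(u)}\le1,\qquad \mathbb Ee^{\ell(u)/2}\le e^{-NH^2(u)/2},\qquad \mathbb Ee^{-\ell_R(u)}\le\exp\Big(n\sum_Rp_v\frac{(u_{vd}-u^\natural_{vd})^2}{u_{vd}}\Big),$$
*where the last bound requires $u>0$ on $R$.*

*Proof.* For $z\ge0$,
$$\mathbb E\prod_{v,d} z_{vd}^{X_{vd}}=\prod_d\Big(1+\sum_vp_vu^\natural_{vd}(z_{vd}-1)\Big)^n\le\exp\Big(n\sum_{v,d}p_vu^\natural_{vd}(z_{vd}-1)\Big).$$
Take $z=(u/u^\natural)^k$ on the pairs of $R$ with $u^\natural>0$, and $z=1$ elsewhere, for $k=1,\tfrac12,-1$. ∎

For lower bounds we use the following boxes. Given $B\in\mathcal A$ and $0<h\le r^{-1/2}$, let $\mathcal B(B,h)$ consist of the points with
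$$x_v\in B^Tc_v+[h,2h]^F,\qquad y_d=(1-h)B^{-1}w_d+h\xi_d,\quad \xi_d\in\Delta,\ \ \xi_d\ge\tfrac1{2F}\mathbf 1 .$$
Here $s=\mathbf 1+O(h)$, so $\mathcal B(B,h)\subseteq\Omega_\zeta$. Each coordinate is within a constant factor of $(B^Tc_v)_f+h$ or $(B^{-1}w_d)_f+h$, respectively. Hence
$$\pi(\mathcal B(B,h))\ge e^{-Km}h^{VF+D(F-1)}\prod_{v,f}\big((B^Tc_v)_f+h\big)^{\beta-1}\prod_{d,f}\big((B^{-1}w_d)_f+h\big)^{\alpha-1}.\tag{4}$$

Let $\varphi(t)=t^2/(1+t)$. It is convex and increasing on $[0,\infty)$, and $\varphi(kt)\le k^2\varphi(t)$ for $k\ge1$. With $\varepsilon^2=K_1(\log r)/r$, define the *cell* with center $A$ by
$$\mathcal U(A)=\Big\{(x,y)\in\Omega_{1/r}:\ \sum_vp_v\varphi(\|x_v-A^Tc_v\|)+\frac1D\sum_d\|y_d-A^{-1}w_d\|^2\le\varepsilon^2\Big\}.$$
By Jensen's inequality, every point of the cell satisfies
$$\sum_vp_v\|x_v-A^Tc_v\|+\frac1D\sum_d\|y_d-A^{-1}w_d\|\le K\varepsilon .\tag{5}$$
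Since $p_v\ge1/(KV)$, it also satisfies
$$\sum_v\|x_v-A^Tc_v\|_1+\sum_d\|y_d-A^{-1}w_d\|_1\le Km\varepsilon .\tag{6}$$

**Lemma 3 (localization).** *For a suitable constant $K_1$, there are deterministic sets $\mathcal A_m$ of at most $r^K$ matrices, with unit column sums and $\|A\|+\|A^{-1}\|\le K$, such that w.h.p.*
$$\Lambda\Big(\Omega_{1/r}\setminus\bigcup_{A\in\mathcal A_m}\mathcal U(A)\Big)\le r^{-m}\Lambda(\Omega_\zeta).$$
*Every limit point of a sequence $A_m\in\mathcal A_m$ lies in $\mathcal A$.*

*Proof. Step 1: the product is fitted.* On $\Omega_{1/r}$ we have $\sum_v\|x_v\|_1\le KV$. Inserting the factor $\exp(KV-\sum x_{vf})\ge1$ into the integral shows that $\pi(\Omega_{1/r})\le e^{Km}$.

Round all coordinates of $(x,y)$ up to multiples of $1/r$. This produces at most $r^{Km}$ arrays $\bar u$, and they satisfy $\bar u\ge u$ and $n\sum p_v(\bar u_{vd}-u_{vd})\le Km$. Therefore
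$$\ell(u)\le\ell(\bar u)+Km,\qquad NH^2(\bar u)\ge\tfrac12NH^2(u)-Km .$$
Lemma 2, Markov's inequality and a union bound give, w.h.p.,
$$\ell(u)\le-\tfrac12NH^2(u)+Km\log r\quad\text{throughout }\Omega_{1/r}.$$

On $\mathcal B(I,1/r)$ we have $(1-1/r)u^\natural\le u\le u^\natural+K/r$, so $\ell\ge-Km$. By (4), $\Lambda(\Omega_\zeta)\ge r^{-Km}$. Thus, for a large constant $K_2$, the part of $\Omega_{1/r}$ with $H^2>\varepsilon_0^2:=K_2(\log r)/r$ has measure at most $r^{-m}\Lambda(\Omega_\zeta)$ w.h.p.

*Step 2: the factors are fitted up to a matrix.* Let $(x,y)\in\Omega_{1/r}$ have $H\le\varepsilon_0$, and put $e=u-u^\natural$. Since $u^\natural\le1$, we have $\varphi(|e|)\le4(\sqrt u-\sqrt{u^\natural})^2$ entrywise. Set
$$Q=\sum_vp_vc_vc_v^T,\qquad A_0=Q^{-1}\sum_vp_vc_vx_v^T.$$
Then $A_0$ is bounded and $A_0y_d-w_d=Q^{-1}\sum_vp_vc_ve_{vd}$. The left side is bounded, so Jensen's inequality for $\varphi$ gives
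$$\frac1D\sum_d\|A_0y_d-w_d\|^2\le K\varepsilon_0^2.\tag{7}$$

By (3) and (7), $A_0\big(\frac1D\sum_dy_dy_d^T\big)A_0^T\succeq I/K$. Hence $A_0^{-1}$ is bounded and $\frac1D\sum_dy_dy_d^T\succeq I/K$, which implies
$$\|a\|\le\frac KD\sum_d|a^Ty_d|\quad\text{for all }a.\tag{8}$$
For $a=A_0^T\mathbf 1-\mathbf 1$ we have $a^Ty_d=\mathbf 1^T(A_0y_d-w_d)$, so $\|a\|\le K\varepsilon_0$.

Thus $A_0$ is within $K\varepsilon_0$ of a matrix $A$ with unit column sums whose first $F-1$ rows have entries in $r^{-1}\mathbb Z$. Both $A$ and $A^{-1}$ are bounded, and (7) holds for $A$. Now apply (8) to the identity
$$(x_v-A^Tc_v)^Ty_d=e_{vd}+c_v^T(w_d-Ay_d).$$
Jensen's inequality gives $\sum_vp_v\varphi(\|x_v-A^Tc_v\|)\le K\varepsilon_0^2$. So $(x,y)\in\mathcal U(A)$ for a suitable $K_1$.

*Step 3: limit points.* Let $\mathcal A_m$ consist of the grid matrices that obey these bounds and have a nonempty cell. Since $x,y\ge0$, (5) shows that the negative parts of $A^Tc_v$ and $A^{-1}w_d$ have averages $O(\varepsilon)$ over $v$ and over $d$. For a limit point, their integrals against $\mu$ and $\nu$ therefore vanish, so it lies in $\mathcal A$. ∎

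By (5), $\mathcal N$ maps $\mathcal U(A)$ to within $O(\varepsilon)$ of $(C_\natural A,A^{-1}W_\natural)$. Lemmas 1 and 3 now give $\Pr(\operatorname{dist}(\mathcal A)>t\mid X)\le r^{-m}e^{o(m)}$ w.h.p. **Q.E.D.**

## B Proof of Theorem 1

For $t>0$, let $\Psi_t$ be $\Psi$ with each $\log(\cdot)$ replaced by $\log(\cdot+t)$. It is continuous on $\mathcal A$. As $t\downarrow0$, its terms with positive coefficients decrease to those of $\Psi$.

For the other terms we use
$$\log\Big(1+\frac ta\Big)=\int_a^\infty\frac{t\,d\xi}{\xi(\xi+t)},\qquad\int_0^\infty\xi^\kappa\frac{t\,d\xi}{\xi(\xi+t)}=Kt^\kappa .\tag{9}$$
If $\beta<1$, diffuseness gives $\tau\mu\{|a^Tc|<\xi\}\le K\xi^\kappa$ for unit $a$, and similarly for $\nu$ if $\alpha<1$. By (9), the terms with negative coefficients converge uniformly on $\mathcal A$. Hence $\Psi_t\to\Psi$ pointwise, and $\Phi$ is upper semicontinuous with values in $[-\infty,\infty)$.

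If $\mathcal A^\circ=\emptyset$, the rest of the theorem is Proposition 1. Otherwise, any $B\in\mathcal A^\circ$ shows that
$$u^\natural_{vd}=(B^Tc_v)^T(B^{-1}w_d)\ge1/K .$$

### B.1 Resetting the badly estimated words and documents

Let $\delta=r^{-1/20}$ and $\sigma=\varepsilon^2/\delta^2=K_1r^{-9/10}\log r$. For $A\in\mathcal A_m$ and $(x,y)\in\mathcal U(A)$, define
$$S=\{v:\|x_v-A^Tc_v\|>\delta\},\qquad T=\{d:\|y_d-A^{-1}w_d\|>\delta\}.$$
Since $1+t\le4\varphi(t)/\delta^2$ for $t>\delta$,
$$\sum_{v\in S}p_v(1+\|x_v\|)\le K\sigma,\qquad\sum_{v\in S}(1+\|x_v\|)\le K\sigma V,\qquad|T|\le\sigma D.\tag{10}$$
In particular, $(S,T)$ takes $e^{o(m)}$ values.

Obtain $(x^*,y^*)$ by resetting $x_v$ to $A^Tc_v$ on $S$ and $y_d$ to $A^{-1}w_d$ on $T$. Some coordinates may be slightly negative, but the products satisfy $u^*=u^\natural+O(\delta)\ge1/K$.

**Lemma 4 (resetting).** *W.h.p., $\ell(u)\le\ell(u^*)+o(m)$ simultaneously for all $A\in\mathcal A_m$ and all $(x,y)\in\mathcal U(A)$.*

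*Proof.* Let $\eta=r^{-1/4}$. Divide the coordinates of all the vectors $x_v-A^Tc_v$ and $y_d-A^{-1}w_d$ by $\eta$, and round toward zero. By (6), this gives a vector $j\in\mathbb Z^{Fm}$ with $\|j\|_1\le Km\varepsilon/\eta=o(m)$. So the *label* $(A,S,T,j)$ takes $e^{o(m)}$ values.

For each label that occurs, fix a deterministic representative $(\hat x,\hat y)$. Denote its products by $\hat u$ and its reset products by $\hat u^*$. Points with the same label differ by at most $2\eta$ in each coordinate. For a suitable $K$, the arrays
$$u^+_{vd}=\hat u_{vd}+K\eta(1+\|\hat x_v\|),\qquad u^-_{vd}=\hat u^*_{vd}-K\eta$$
thus satisfy $u\le u^+$ and $u^-\le u^*$ for every point with that label. Both gaps are $O(\eta(1+\|\hat x_v\|))$, and $u^-$ is bounded away from zero.

The arrays $u$ and $u^*$ agree outside $R=\{(v,d):v\in S\text{ or }d\in T\}$. By (10), $n\sum_Rp_v(1+\|\hat x_v\|)\le KN\sigma$. Consequently
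$$\ell(u)-\ell(u^*)\le\ell_R(u^+)-\ell_R(u^-)+KN\sigma\eta,\tag{11}$$
and $N\sigma\eta=K_1mr^{-3/20}\log r=o(m)$.

On $R$, at least one of the two factors has been reset. Thus
$$|\hat u^*_{vd}-u^\natural_{vd}|\le\begin{cases}K\|\hat y_d^*-A^{-1}w_d\|,&v\in S,\\ K\|\hat x_v^*-A^Tc_v\|,&d\in T.\end{cases}$$
The definition of the cell and (10) now give
$$n\sum_Rp_v\frac{(u^-_{vd}-u^\natural_{vd})^2}{u^-_{vd}}\le KN\sigma(\varepsilon^2+\eta^2)=o(m).$$

By Lemma 2, $\mathbb Ee^{\ell_R(u^+)}\le1$ and $\mathbb Ee^{-\ell_R(u^-)}\le e^{o(m)}$. Markov's inequality and a union bound over the $e^{o(m)}$ labels show that, w.h.p., both $\ell_R(u^+)$ and $-\ell_R(u^-)$ are at most $o(m)$ for all labels. Together with (11), this proves the lemma. ∎

### B.2 Transporting a cell

For $B\in\mathcal A^\circ$, let $\mathcal V(B)$ be the set of $(x,y)$ with $\|x_v-B^Tc_v\|\le\sqrt\delta$ and $\|y_d-B^{-1}w_d\|\le\sqrt\delta$ for all $v,d$. Then $\mathcal V(B)\subseteq\Omega_\zeta$.

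All coordinates on $\mathcal V(B)$ lie in $[1/K,K]$. It follows that $\pi=e^{m\Psi(B)+o(m)}$ on this set, and that $\ell$ is $KN$-Lipschitz on it in the maximum norm.

**Lemma 5 (transport).** *Let $B\in\mathcal A^\circ$, let $A_m\in\mathcal A_m$ converge to $A$, and let $\theta>\Phi(A)$ be real. For all large $m$, on the event of Lemma 4,*
$$\Lambda(\mathcal U(A_m))\le e^{m(\theta-\Phi(B))}\Lambda(\mathcal V(B)).$$

*Proof.* If $\beta<1$, let $S_0$ be the set of $v$ for which some coordinate of $A_m^Tc_v$ has absolute value at most $2\delta$. Otherwise let $S_0=\emptyset$. Define $T_0$ in the same way from $\alpha$ and $A_m^{-1}w_d$.

Fix $(S,T)$, and let $\mathcal P$ be the corresponding part of $\mathcal U(A_m)$. Put $S'=S\cup S_0$ and $T'=T\cup T_0$. By (10) and Assumption 2,
$$|S'|+|T'|=o(m/\log r).\tag{12}$$
Write a point as $(z,b)$, where $b$ collects the vectors indexed by $S'$ and $T'$, and $z$ collects the others. The density factors as $\pi=\pi_1(z)\pi_2(b)$.

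*Step 1: the prior of $b$.* On $\mathcal P$, (10) and (12) give $\sum_{v\in S'}\|x_v\|_1=o(m)$. Inserting an exponential factor as in Lemma 3, we obtain, for every $z$,
$$\int_{\{b:\,(z,b)\in\mathcal P\}}\pi_2(b)\,db\le e^{o(m)}K^{|S'|+|T'|}=e^{o(m)}.\tag{13}$$

*Step 2: the prior of $z$.* For every fixed $t\in(0,1)$, we claim that on $\mathcal P$
$$\log\pi_1(z)\le m\big(\Psi_t(A)+Kt^\kappa\big)+o(m),\tag{14}$$
where $K$ does not depend on $t$. The term $Kt^\kappa$ is absent if $\alpha,\beta\ge1$.

The vectors in $z$ are uniformly within $o(1)$ of $A^Tc_v$ or $A^{-1}w_d$, and only $o(m)$ vectors are omitted. Replacing each $\log(\cdot)$ in $\log\pi_1$ by $\log(\cdot+t)$ therefore gives $m\Psi_t(A)+o(m)$. For a nonnegative exponent, this replacement is an upper bound.

If $\beta<1$ and $v\notin S'$, then $a_{vf}:=(A_m^Tc_v)_f>2\delta$ and $x_{vf}\ge a_{vf}/2$. By (9) and diffuseness, the error of the replacement is at most
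$$\sum_{v\notin S',\,f}\log\Big(1+\frac{2t}{a_{vf}}\Big)\le\int_{2\delta}^\infty\Big(K\xi^\kappa m+o\Big(\frac m{\log r}\Big)\Big)\frac{2t\,d\xi}{\xi(\xi+2t)}\le Kt^\kappa m+o(m).$$
The case $\alpha<1$ is identical. This proves (14).

*Step 3: the likelihood.* Define the linear map
$$\Gamma:\quad x_v\mapsto B^TA_m^{-T}x_v,\qquad y_d\mapsto B^{-1}A_my_d .$$
It preserves every product $x_v^Ty_d$ and every sum $\mathbf 1^Ty_d$.

For $(z,b)\in\mathcal P$, resetting changes only $b$. Resetting and then applying $\Gamma$ gives a point $(\Gamma z,\tilde b)$ whose vectors are all within $K\delta$ of $B^Tc_v$ or $B^{-1}w_d$. Every admissible $b'$ within $r^{-2}$ of $\tilde b$ therefore has $(\Gamma z,b')\in\mathcal V(B)$. By Lemma 4 and the Lipschitz bound,
$$\ell(\Gamma z,b')\ge\ell(z,b)-o(m).$$
By (12), these $b'$ fill a volume of at least $r^{-K(|S'|+|T'|)}=e^{-o(m)}$. Setting
$$G(z')=\int_{\{b':\,(z',b')\in\mathcal V(B)\}}e^{\ell(z',b')}\pi(z',b')\,db',$$
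we conclude that on $\mathcal P$
$$e^{\ell(z,b)}\le e^{-m\Psi(B)+o(m)}\,G(\Gamma z).\tag{15}$$

*Step 4: the Jacobian.* On each $x_v$, the Jacobian of $\Gamma$ is $|\det B/\det A_m|$. On each $y_d$, within the plane $\mathbf 1^Ty_d=1$, it is $|\det A_m/\det B|$, because $\mathbf 1^TB^{-1}A_m=\mathbf 1^T$. Therefore
$$\int G(\Gamma z)\,dz=\Big|\frac{\det A_m}{\det B}\Big|^{(V-|S'|)-(D-|T'|)}\Lambda(\mathcal V(B)).$$
The exponent is $(2\tau-1)m+o(m)$. Combining this with (13)–(15) yields
$$\Lambda(\mathcal P)\le\exp\Big(m\big[(2\tau-1)\log|\det A|+\Psi_t(A)+Kt^\kappa-\Phi(B)\big]+o(m)\Big)\Lambda(\mathcal V(B)),$$
uniformly in $(S,T)$. Choose $t$ so small that the bracket is less than $\theta-\Phi(B)$, and sum over the $e^{o(m)}$ pairs $(S,T)$. ∎

### B.3 Completing the proof

Let $\mathcal G_m$ be deterministic Borel sets of pairs $(C,W)$. Suppose that a compact set $\mathcal K\subseteq\mathcal A$ contains all limit points of centers of cells that meet $\mathcal N^{-1}\mathcal G_m$. Let $\theta>\max_{\mathcal K}\Phi$ and $B\in\mathcal A^\circ$.

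For large $m$, the bound of Lemma 5 holds for all these cells at once. Otherwise a convergent subsequence of violating centers would contradict the lemma. There are $e^{o(m)}$ cells, and $\operatorname{dist}(\{B\})=o(1)$ on $\mathcal N(\mathcal V(B))$. Lemmas 1 and 3 thus give, for every $t>0$, w.h.p.,
$$\Pr(\mathcal G_m\mid X)\le e^{m(\theta-\Phi(B))+o(m)}\Pr\big(\operatorname{dist}(\{B\})\le t\mid X\big)+r^{-m}e^{o(m)}.\tag{16}$$
We apply (16) three times.

*Concentration.* Take $\mathcal G_m=\{\operatorname{dist}(\mathcal S)>t\}$. We may let $\mathcal K$ consist of the points of $\mathcal A$ at distance at least $t/K$ from $\mathcal S$. By upper semicontinuity, $\max_{\mathcal K}\Phi<\Phi^\circ$. Hence we can choose $\theta$ and $B$ with $\theta<\Phi(B)$, and the right side of (16) tends to zero.

*Upper bound in (2) at $B_0\in\mathcal A^\circ$.* Take $\mathcal G_m=\{\operatorname{dist}(\{B_0\})\le t\}$. By (3), we may use $\mathcal K=\{A\in\mathcal A:\|A-B_0\|\le Kt\}$. For small $t$, choose $\theta=\Phi(B_0)+\gamma/3$ and $B$ with $\Phi(B)>\Phi^\circ-\gamma/3$.

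*Lower bound in (2) at $B_0$.* Take $\mathcal G_m$ to be the whole space, $\mathcal K=\mathcal A$, $B=B_0$ and $\theta=\Phi^\circ+\gamma/2$. **Q.E.D.**

## C Proof of Theorem 2

For flat priors, $\Phi(A)=(2\tau-1)\log|\det A|$ and Assumption 2 is void. Let $J_t=(1-t)I+t\mathbf 1\mathbf 1^T/F$. For $c,w\in\Delta$,
$$J_t^Tc=(1-t)c+\frac tF\mathbf 1,\qquad J_t^{-1}w=\frac{w-t\mathbf 1/F}{1-t},\qquad\det J_t=(1-t)^{F-1}.$$

**(a)** We recall the argument of [4]. For $A\in\mathcal A$, scattering gives $\|A(:,f)\|_2\le\mathbf 1^TA(:,f)=1$. By Hadamard's inequality, $|\det A|\le1$, with equality only for permutation matrices. Since $\operatorname{supp}\nu$ is a compact subset of the relative interior, $J_t\in\mathcal A^\circ$ for all small $t>0$.

If $\tau>\frac12$, then $\Phi^\circ=0$ and $\mathcal S$ is the set of permutation matrices. If $\tau<\frac12$, then $\Phi^\circ\ge\Phi(J_t)>0$, so the closed set $\mathcal S$ contains no permutation matrix. Theorem 1 gives both claims.

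**(b)** We use the argument of [5, 6]. For $A\in\mathcal A$, the rows $b_f$ of $A^{-1}$ satisfy $\|b_f\|_2\le\mathbf 1^Tb_f$ and $\sum_f\mathbf 1^Tb_f=F$. The Hadamard and arithmetic-geometric mean inequalities give $|\det A|\ge1$, with equality only for permutation matrices. Now $J_t\in\mathcal A^\circ$ for all $t<0$ close to zero, and $\det J_t>1$.

If $\tau<\frac12$, then $\Phi^\circ=0$ and $\mathcal S$ is the set of permutation matrices. If $\tau>\frac12$, then $\Phi^\circ>0$ and $\mathcal S$ contains none of them. **Q.E.D.**

## D Proof of Theorem 3

Let $q=\tau F+(1-\tau)(F-1)$.

*Upper bound.* By Lemma 2 and Fubini's theorem, $\mathbb E\Lambda(\mathcal U(A))\le\pi(\mathcal U(A))$. So, w.h.p., $\Lambda(\mathcal U(A))\le e^m\pi(\mathcal U(A))$ for all $A\in\mathcal A_m$. By (6),
$$\pi(\mathcal U(A))\le e^{Km}\int\pi(x,y)\prod_ve^{-\|x_v-A^Tc_v\|_1/\varepsilon}\prod_de^{-\|y_d-A^{-1}w_d\|_1/\varepsilon}\,dx\,dy.$$
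This integral factors over words and documents. For $k\in\{\alpha,\beta\}$, $|a|\le K$ and fixed $t>0$,
$$\int_0^\infty\xi^{k-1}e^{-|\xi-a|/\varepsilon}d\xi\le\begin{cases}K\varepsilon^{\min(k,1)}&\text{always},\\K_t\,\varepsilon&\text{if }a\ge t,\end{cases}\tag{17}$$
as one sees by splitting the integral at $\varepsilon$ and at $t/2$, respectively.

For words, (17) applies directly. For a document, cover $\Delta$ by the $F$ regions $\{y_{dg}\ge1/F\}$. On each region, bound the factor of coordinate $g$ by a constant and apply (17) to the other $F-1$ coordinates.

If $A_m\to A$, the fraction of words with $(A_m^Tc_v)_f<t$ is at most $\mu\{(A^Tc)_f\le2t\}+o(1)$, and likewise for documents. Also $\log\varepsilon=-(\frac12+o(1))\log r$. Letting $m\to\infty$ and then $t\downarrow0$ gives
$$\log\Lambda(\mathcal U(A_m))\le-\tfrac m2\big(q-Z^+(A)-o(1)\big)\log r.\tag{18}$$

*Lower bound.* Fix $B\in\mathcal A$, and let $\mathcal B=\mathcal B(B,h)$ with $h=r^{-1/2}$. On $\mathcal B$ we have $|u-u^\natural|\le Kh$, and $u\ge1/K$ by Assumption 3. Lemma 2 gives $\mathbb Ee^{-\ell(u)}\le e^{Km}$ there. By Jensen's inequality,
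$$\mathbb E\,\frac{\pi(\mathcal B)}{\Lambda(\mathcal B)}\le\frac1{\pi(\mathcal B)}\int_{\mathcal B}\mathbb Ee^{-\ell}\,d\pi\le e^{Km}.$$
Hence $\Lambda(\Omega_\zeta)\ge e^{-Km}\pi(\mathcal B)$ w.h.p.

Assumption 3 and weak convergence imply
$$\frac1V\sum_v\frac{\log((B^Tc_v)_f+h)}{\log h}\ \longrightarrow\ \mu\{(B^Tc)_f=0\}.$$
Indeed, the summands are bounded, exact zeros contribute $1$, and entries above a fixed $t$ contribute $o(1)$. The limiting fraction of entries in $(0,t]$ vanishes as $t\downarrow0$. The same holds for documents. So (4) gives, w.h.p.,
$$\log\Lambda(\Omega_\zeta)\ge-\tfrac m2\big(q-Z(B)+o(1)\big)\log r.\tag{19}$$

*Comparison.* If $A_j\to A$ in $\mathcal A$, then eventually $\{(A_j^Tc)_f=0\}\subseteq\{|(A^Tc)_f|\le t\}$ for any fixed $t>0$, and similarly for documents. Thus $Z^+$ is upper semicontinuous.

Let $\mathcal K$ consist of the points of $\mathcal A$ at distance at least $t$ from the set in the theorem. Then $\max_{\mathcal K}Z^+<Z(B)$ for some $B\in\mathcal A$. By (18), (19) and the subsequence argument of Section B.3, cells whose centers accumulate only in $\mathcal K$ have total measure at most $r^{-m/K}\Lambda(\Omega_\zeta)$ w.h.p. Lemmas 1 and 3 complete the proof. **Q.E.D.**

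## E Proof of Corollary 1

Diffuseness gives $(1-\tau)\nu(L)=0$ for every hyperplane $L$ through the origin. So the document terms of $Z$ and $Z^+$ vanish.

Let $\beta<1$. If $\operatorname{supp}a$ meets the index set of a face of $\Delta$, then $\{c:a^Tc=0\}$ is a null subset of that face. Genericity therefore gives
$$\mu\{a^Tc=0\}=\mu\{c:\ c(g)=0\text{ for all }g\in\operatorname{supp}a\}.$$
For $A\in\mathcal A$, invertibility provides a permutation $f\mapsto g_f$ with $A(g_f,f)\ne0$ for all $f$. Hence
$$\mu\{(A^Tc)_f=0\}\le\mu\{c(g_f)=0\}.$$
Since $\mu$ is unnested, the inequality is strict if column $f$ has a second nonzero entry. The column sums of $A$ are one, so the maximizers of $Z=Z^+$ are exactly the permutation matrices. Theorem 3 gives consistency.

Let $\beta>1$. Assumption 2 holds, and $\Phi=-\infty$ at every permutation matrix because $\mu\{c(f)=0\}>0$. On the other hand, $J_t\in\mathcal A^\circ$ for small $t>0$, so $\Phi^\circ>-\infty$. By Theorem 1, the posterior concentrates on a closed set that contains no permutation matrix, and LDA is inconsistent. **Q.E.D.**
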